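# AP-Loss on Inseparable Data: Exact Imbalance-Free Bounds for the Error-Driven Update of a Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AP-loss of Chen et al. is optimized by an error-driven update that is not the gradient of any loss. This paper determines how much average precision (AP) the update retains when a linear model cannot separate the data. Let $\ell$ be the squared hinge slack per positive anchor of any fixed linear model. On any sequence of mini-batches with bounded features, the long-run average training loss is at most an explicit function $\Phi(\ell)\le\sqrt\ell$, whatever the numbers of positives and negatives. The bound holds for the Heaviside and piecewise step functions, with or without interpolation. It is exact for the plain Heaviside update, and it is within 7% of the best guarantee in terms of $\ell$ that any linear scorer can have. Among Heaviside updates with non-increasing rank weights, only weights of order $1/\text{rank}$ admit such a guarantee. Cross-entropy and Focal-loss with fixed parameters do not. Finally, for i.i.d. noisy anchors, rich features and large batches, the plain Heaviside update attains at least half of the Bayes-optimal AP on average, and the factor one half is exact.

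## 1 Introduction

A one-stage detector scores a very large number of anchors, and almost all of them are background. Classification losses such as Focal-loss [2] handle this imbalance by re-weighting individual anchors. Chen et al. [1] instead rank the anchors and minimize one minus the AP. Their update pushes each misordered positive-negative pair apart, with a weight equal to the reciprocal rank of the positive. They prove convergence for linear models on separable data. They also observe that the final loss stays nearly constant as more negatives are added.

Separability does not explain this observation, since realistic anchors are not separable. It is also unclear why the update should withstand noise at all. Each buried positive exerts a force of order one, even if no model could rescue it, and the negatives can be arbitrarily numerous. We therefore ask: *what is the worst AP that the unmodified update can settle at on inseparable data, and does it depend on the imbalance?*

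### 1.1 Existing handling of inseparable data

Three kinds of bounds are available.

1. Chen et al. [1, A3] analyze a modified update. On a fixed dataset with $P$ positives, they bound the long-run AP-loss by
$$\min\Big\{\frac{1+\ln P}{P}\,\zeta,\ \frac{\zeta}{1+\zeta}\Big\},\tag{1}$$
where $\zeta$ is a smoothed hinge loss of a comparator's worst positive against all negatives. Suppose every comparator leaves some positive below $\kappa P$ negatives. Then (1) tends to the trivial value 1 as $P$ grows, however small $\kappa>0$ is.
2. Chaudhuri and Tewari [3] bound the cumulative AP-loss of a different ranking perceptron. Their surrogate charges each positive for the highest negative, so one negative at the top of each list makes the bound trivial.
3. Classical perceptron bounds [5], [6] use the squared slack of a comparator, but they count classification mistakes and do not concern AP.

### 1.2 Contributions of this work

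Our starting point is that the forces on the negatives obey an exponential budget whose size is the number of positives. This yields the following results for linear models.

- We find the exact worst-case long-run loss as a function of the comparator's squared slack (Propositions 2 and 3). It is within 7% of optimal on datasets where the first two bounds above are trivial.
- On a fixed dataset, the long-run training AP is at least half the $R^2$ of the least-squares fit of the labels, at any imbalance.
- For i.i.d. anchors, rich features and large batches, the plain Heaviside update attains at least the precision of the nearest-neighbour rule. Its worst-case ratio to the Bayes-optimal AP is exactly $1/2$ (Proposition 5).
- Heaviside updates with other non-increasing rank weights, including AUC-loss, have no guarantee of this kind. Neither do cross-entropy and Focal-loss with fixed parameters (Propositions 6 and 7).

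## 2 Related Work

**AP as a loss for object detection:** Oksuz et al. [7] extend the error-driven update to other ranking losses and prove that the total forces on positives and negatives are equal. That identity does not say how concentrated the forces can be, which is what our analysis needs. Xu et al. [8] study the components of the update experimentally.

**Perceptron learning algorithm:** We control the weight norm as Novikoff [4] does, and the use of squared slack follows [5], [6]. Perceptrons for precision at $k$ are analyzed in [9]. Reading a vanishing average update as a moment constraint is the idea behind herding [10].

**Structure of ranking statistics:** If scores are read as times and negatives as censored observations, the Heaviside force on a negative is the Nelson–Aalen cumulative hazard. Without ties, our budget is a counterpart of Efron's redistribute-to-the-right construction [11]. We extend it to smoothed ranks. AP is known to be a quadratic form in the labels with kernel $1/\max(i,k)$, see [12]. We bound that form by the argument of [13] for Hardy's inequality, and the resulting factor of two parallels the Cover–Hart theorem [14]. Block rankings like our extremal ones are used in [15] to bound the worst-case variance of empirical AP from below.

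## 3 Method

### 3.1 Ranking Task and Error-Driven Update

A mini-batch has positives $\mathcal P$, with $P=|\mathcal P|\ge1$, and negatives $\mathcal N$. Anchor $i$ has a feature vector $f_i$ in a Hilbert space and a score $s_i=\langle\theta,f_i\rangle$. Features in the same batch are within distance $d$ of each other. We write
$$\mathrm{AP}=\frac1P\sum_{i\in\mathcal P}\frac{|\{k\in\mathcal P:s_k\ge s_i\}|}{|\{k:s_k\ge s_i\}|}.$$

A *step function* is a non-decreasing $H:\mathbb R\to[0,1]$ with $H(x)+H(-x)\ge1$, and with $H(x)=0$ for $x<-\delta$, where $\delta\ge0$. This includes the Heaviside function $\mathbf 1_{x\ge0}$ and the piecewise step function of [1], which is linear on $[-\delta,\delta]$. Put
$$h_{ij}=H(s_j-s_i),\qquad r_i=1+\sum_{k\ne i}h_{ik},\qquad L_{ij}=c_i\,\frac{h_{ij}}{r_i}.$$
The *plain* update has $c_i=1$. The interpolation in Algorithm 1 of [1] chooses $c_i\in[0,1]$ so as to raise each positive's smoothed precision to the largest value among the positives at or below it. Propositions 1 and 2 hold for every choice of $c_i\in[0,1]$.

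The force on a positive $i$, the force on a negative $j$, and the *training loss* are
$$U_i=\sum_{j\in\mathcal N}L_{ij},\qquad D_j=\sum_{i\in\mathcal P}L_{ij},\qquad \mathcal L=\frac1P\sum_iU_i=\frac1P\sum_jD_j .$$
We call $1-\mathcal L$ the *training AP*. For the plain Heaviside update it equals AP.

Starting from $\theta_1=0$, with any learning rate $\alpha>0$, the algorithm sets
$$\theta_{t+1}=\theta_t+\alpha\Delta_t,\qquad \Delta_t=\frac1P\sum_{i\in\mathcal P,\,j\in\mathcal N}L_{ij}(f_i-f_j),\tag{2}$$
where all quantities refer to batch $t$. A bar denotes an average over $t=1,\dots,T$.

The *slack* of a comparator $w$ on a batch is
$$\ell(w)=\min_{b\in\mathbb R}\frac1P\Big[\sum_{i\in\mathcal P}(1-\langle w,f_i\rangle-b)_+^2+\sum_{j\in\mathcal N}(\langle w,f_j\rangle+b)_+^2\Big].$$
It is zero when $w$ separates the batch with margin one. The trivial comparator $w=0$ has slack $|\mathcal N|/(|\mathcal N|+P)$, which tends to 1 under extreme imbalance. The offset $b$ may differ between batches.

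### 3.2 A Budget for the Update

For $z>0$ define
$$\lambda(z)=\frac{z}{e^z-1},\qquad \psi(\lambda(z))=z\lambda(z)+e^{-z},$$
and set $\psi(0)=0$, $\psi(1)=1$. Appendix A1 shows that $\psi$ is increasing and concave on $[0,1]$, and proves the following.

**Proposition 1.** *For every batch, all scores and every step function:*

*(1) $\sum_{j\in\mathcal N}\big(\exp(\sum_{i\in S}L_{ij})-1\big)\le|S|$ for every $S\subseteq\mathcal P$;*

*(2) $\sum_{i}U_i^2+\sum_{j}D_j^2\le P\,\psi(\mathcal L)\le P$.*

Thus the force vector is never longer than the label vector. The constant 1 matters here. Any larger constant would make the resulting guarantee trivial when the slack is close to 1.

### 3.3 Analyses

#### 3.3.1 Worst-Case Loss

Since $\psi$ is concave with $\psi(x)\ge x$, the map $x\mapsto x^2/\psi(x)$ is an increasing bijection of $[0,1]$. Let $\Phi$ be its inverse, extended by $\Phi=1$ on $[1,\infty)$. Explicitly,
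$$\Phi\!\left(\frac{z^2}{(e^z-1)(z^2+1-e^{-z})}\right)=\frac{z}{e^z-1}.\tag{3}$$
As $\psi\le1$, we have $\Phi(\ell)\le\sqrt\ell$.

**Proposition 2.** *For any sequence of batches, any $w$ and any $T$, the update (2) satisfies*
$$\overline{\mathcal L}\ \le\ \Phi\Big(\big(\sqrt{\overline{\ell(w)}}+\varepsilon_T\big)^2\Big)\ \le\ \sqrt{\overline{\ell(w)}}+\varepsilon_T,\qquad \varepsilon_T=\|w\|\sqrt{\frac{d^2+2\delta/\alpha}{T}}.$$

The proof is in Appendix A2. Neither the limit nor the rate involves the numbers of positives and negatives.

For example, use one dataset containing both classes as every batch. Let $R^2$ be the coefficient of determination of the affine least-squares fit of its labels. That fit has slack at most $1-R^2$, so
$$\liminf_{T\to\infty}\,(1-\overline{\mathcal L})\ \ge\ 1-\sqrt{1-R^2}\ \ge\ R^2/2.\tag{4}$$

The features may change arbitrarily with $t$. Proposition 2 therefore also applies to the last linear layer of a jointly trained network, provided that layer follows (2).

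#### 3.3.2 Tightness

Let $B(\ell)=\frac{\ell}{1-\ell}\ln\frac1\ell$.

**Proposition 3.** *Let $\ell\in(0,1)$ and $\epsilon>0$.*

*(1) There are a bounded sequence of batches in $\mathbb R^2$ and a $w$ with $\lim\overline{\ell(w)}\le\ell$, on which the plain Heaviside update has $\lim\overline{\mathcal L}\ge\Phi(\ell)-\epsilon$.*

*(2) There is a dataset in $\mathbb R$ with a comparator of slack at most $\ell$, on which every linear scorer has $1-\mathrm{AP}\ge B(\ell)-\epsilon$.*

*(3) $B(\ell)\le\Phi(\ell)\le1.07\,B(\ell)$.*

The proof is in Appendix A3. So $\Phi$ is the exact worst case of the update. Even an exact maximizer of AP over linear models could improve this guarantee by less than 7%.

| Slack $\ell$ | 0.01 | 0.1 | 0.5 | 0.9 |
|---|---|---|---|---|
| Worst-case loss of the update, $\Phi(\ell)$ | 0.048 | 0.265 | 0.701 | 0.949 |
| Lower bound for any linear scorer, $B(\ell)$ | 0.047 | 0.256 | 0.693 | 0.948 |

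This compares guarantees at a given slack. It does not say that the update is near-optimal on each individual dataset.

#### 3.3.3 Piecewise Step Function

With a piecewise step, $\mathcal L$ is computed from smoothed ranks. It still controls the unsmoothed interpolated AP, written $\mathrm{AP}^{\rm int}$. This is the mean over $i\in\mathcal P$ of the largest precision at a threshold $\le s_i$.

**Proposition 4.** *For every step function, for both the plain and the interpolated update, $\mathrm{AP}^{\rm int}\ge(1-\mathcal L)/(1+\mathcal L)$.*

The proof is in Appendix A2. With (4), the long-run average of $\mathrm{AP}^{\rm int}$ on a fixed dataset is at least $R^2/4$.

#### 3.3.4 Noisy Labels

Let each batch consist of $n$ fresh i.i.d. anchors $(f,y)$ with bounded features. A batch without positives causes no update and is assigned loss 0. Write
$$\eta(f)=\Pr(y=1\mid f),\qquad \pi=\mathbb E\eta>0,\qquad q=\mathbb E\eta^2/\pi .$$
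The number $q$ is the precision of predicting by an independent copy of the label, which is the large-sample behaviour of the nearest-neighbour rule [14].

Call the features *rich* if affine functions of $f$ are dense in $L^1$. One-hot features on finitely many anchor types are an example. Let $A_n^-$ and $A_n^+$ be the lower and upper limits of $1-\mathbb E\overline{\mathcal L}$ as $T\to\infty$. Let $A_n^*$ be the Bayes-optimal expected AP, over all rules that score a batch from its features.

**Proposition 5.** *Consider the plain update with rich features and any step function. As $n\to\infty$:*

*(1) $A_n^-\ge q-o(1)$;*

*(2) $A_n^+\le q/(1-\bar\eta)+o(1)$ if $\eta\le\bar\eta<1$;*

*(3) $A_n^*\le2q+o(1)$.*

*Hence $\liminf_n A_n^-/A_n^*\ge1/2$. For every $\epsilon>0$, some distribution with one-hot features has $\limsup_n A_n^+/A_n^*\le1/2+\epsilon$.*

The proof is in Appendix A4. When all conditional probabilities are small, the training AP is close to $q$ for every learning rate and step function. For the Heaviside update, the training AP is the true AP on fresh anchors. That update can therefore lose half of the Bayes-optimal AP, and no more. For a piecewise step, the upper bounds concern only the smoothed training AP.

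## 4 Comparison on Different Losses

### 4.1 Other Rank Weights

Take the Heaviside step and set $L_{ij}=h_{ij}\,\omega(r_i)$ in (2), where $\omega$ is positive and non-increasing. AP-loss has $\omega(r)=1/r$. On a fixed dataset, the AUC-loss of [1] has constant $\omega$.

**Proposition 6.** *Consider this update on a fixed dataset.*

*(1) If $0<a\le r\omega(r)\le a'$ for all $r$, then $\limsup_T\overline{1-\mathrm{AP}}\le(a'/a)\,\Phi(\ell(w))$ for every $w$.*

*(2) If no such $a,a'$ exist, then for every $\epsilon>0$ some dataset in dimension at most two has a comparator of slack at most $\epsilon$, while $\limsup_T\overline{\mathrm{AP}}\le\epsilon$.*

### 4.2 Classification Losses

Consider losses $\sum_{i\in\mathcal P}\phi_+(-s_i)+\sum_{j\in\mathcal N}\phi_-(s_j)$ with scores $s=\langle\theta,f\rangle+b$. Assume that $\phi_\pm\ge0$, and that $\phi'_\pm$ are continuous, positive, bounded, bounded away from zero on $[0,\infty)$, and tend to 0 at $-\infty$. These conditions cover weighted cross-entropy and Focal-loss, where $\phi_\pm(s)$ is a multiple of $(1+e^{-s})^{-\gamma}\ln(1+e^s)$. They exclude the squared hinge loss.

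**Proposition 7.** *For each such loss there is a $\rho>0$ with the following property. For every $\epsilon>0$, some dataset in $\mathbb R^2$ has a comparator of slack at most $1-\rho$, while every stationary point of the loss, including its minimizers, has $\mathrm{AP}\le\epsilon$.*

On all these datasets, the plain Heaviside update has long-run AP at least $\rho/2$. The parameters of the loss are fixed before the dataset is chosen. Both propositions are proved in Appendix A5.

## 5 Conclusion

For linear models, the error-driven update has an exact worst-case loss in terms of squared slack, and this loss does not depend on the class imbalance. The reason is an exponential budget created by the reciprocal-rank weights. Under i.i.d. label noise with rich features and large batches, the plain Heaviside update retains half of the optimal AP in the worst case. These guarantees concern averages over iterations, without momentum or weight decay, and before non-maximum suppression. We have not determined the exact worst case for the piecewise step, or for a single repeated dataset.

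## A1. Proof of the Budget

### A1.1. Proposition 1(1)

Let $m=|S|$ and $n_i=\sum_{j\in\mathcal N}h_{ij}$. For distinct $i,k\in S$, put $h'_{ik}=h_{ik}/(h_{ik}+h_{ki})\le h_{ik}$, and let $p_i=1+\sum_{k\in S\setminus\{i\}}h'_{ik}$. Then $r_i\ge n_i+p_i$, so the left side of the claim is at most
$$G(p)=\sum_{j\in\mathcal N}\Big(\exp\Big(\sum_{i\in S}\frac{h_{ij}}{n_i+p_i}\Big)-1\Big).$$
The function $G$ is convex on the positive orthant.

Since $h'_{ik}+h'_{ki}=1$, any $a$ of the $p_i$ sum to at least $a(a+1)/2$, with equality for $a=m$. That is, $p$ is majorized by $(1,\dots,m)$. By Rado's theorem [16], a vector majorized by $x$ is a convex combination of permutations of $x$. After relabelling $S$, it therefore suffices to prove $G(1,\dots,m)\le m$.

Let $W_j^{k}=\exp\big(\sum_{i\le k}h_{ij}/(n_i+i)\big)\ge1$. We show by induction that $\sum_j(W_j^k-1)\le k$, which is clear for $k=0$. If $n_k=0$, step $k$ changes nothing. Otherwise let $r=n_k+k>1$. The inequality $e^x-1\le x/(1-x)$ for $0\le x<1$ gives $e^{h/r}-1\le h/(r-1)$ for $h\in[0,1]$. Hence
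$$\sum_j(W_j^k-W_j^{k-1})\le\frac{\sum_jh_{kj}W_j^{k-1}}{r-1}\le\frac{n_k+\sum_j(W_j^{k-1}-1)}{n_k+k-1}\le1.\qquad\blacksquare$$

### A1.2. Concavity of $\psi$

As $z$ runs over $(0,\infty)$, $\lambda(z)$ decreases from 1 to 0, and $z\lambda(z)+e^{-z}$ has the same two limits. Put $g(z)=z-1+e^{-z}$. Direct computation gives
$$\lambda'=-\frac{e^zg}{(e^z-1)^2},\qquad \lambda-e^{-z}=\frac{g}{e^z-1}=-(1-e^{-z})\lambda'.$$
So $(z\lambda+e^{-z})'=g\lambda'$, which means $\psi'(\lambda(z))=g(z)$. Since $g$ is positive and increasing, $\psi$ is increasing and concave.

### A1.3. Proposition 1(2)

For $c>0$, let $S=\{i:U_i>c\}$ and $D_j^S=\sum_{i\in S}L_{ij}\le D_j$. By part (1),
$$\sum_i(U_i-c)_+=\sum_jD_j^S-c|S|\le\sum_j\int_0^{D_j^S}(1-ce^z)\,dz\le\sum_j\int_0^{D_j}(1-ce^z)_+\,dz .$$
Multiplying by 2 and integrating over $c>0$ gives $\sum_iU_i^2\le\sum_j(1-e^{-D_j})$.

For each $j$ with $D_j>0$, set $\mu_j=(e^{D_j}-1)/P$. Then $\sum_j\mu_j\lambda(D_j)=\mathcal L$, and $\sum_j\mu_j\le1$ by part (1). Place the remaining weight at 0 and apply Jensen's inequality:
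$$\frac1P\Big(\sum_iU_i^2+\sum_jD_j^2\Big)\le\frac1P\sum_j(D_j^2+1-e^{-D_j})=\sum_j\mu_j\,\psi(\lambda(D_j))\le\psi(\mathcal L).\qquad\blacksquare$$

## A2. Bound of the Average Loss

### A2.1. Proposition 2

If $L_{ij}>0$ then $s_i-s_j\le\delta$, so $\langle\theta_t,\Delta_t\rangle\le\delta\mathcal L_t$. Also $\|\Delta_t\|^2\le d^2\mathcal L_t^2\le d^2\mathcal L_t$. Summing the increments of $\|\theta_t\|^2$ gives $\|\theta_{T+1}\|^2\le(\alpha^2d^2+2\alpha\delta)\,T\,\overline{\mathcal L}$. Since $\theta_{T+1}=\alpha T\overline\Delta$,
$$|\langle\overline\Delta,w\rangle|\le\varepsilon_T\sqrt{\overline{\mathcal L}}\quad\text{for every }w.\tag{5}$$

On one batch, let $u_k=\langle w,f_k\rangle+b$. Put $\xi_i=(1-u_i)_+$ on positives and $\xi_j=(u_j)_+$ on negatives. Then $u_i-u_j\ge1-\xi_i-\xi_j$, so
$$\langle\Delta,w\rangle\ge\mathcal L-\frac1P\Big(\sum_iU_i\xi_i+\sum_jD_j\xi_j\Big).\tag{6}$$
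For the optimal $b$, Cauchy–Schwarz and Proposition 1(2) bound the subtracted term by $\sqrt{\psi(\mathcal L)\,\ell(w)}$.

Now average over $t$, using Cauchy–Schwarz, the concavity of $\psi$, (5) and $x\le\psi(x)$:
$$\overline{\mathcal L}\le\sqrt{\psi(\overline{\mathcal L})\,\overline{\ell(w)}}+\varepsilon_T\sqrt{\overline{\mathcal L}}\le\sqrt{\psi(\overline{\mathcal L})}\,\Big(\sqrt{\overline{\ell(w)}}+\varepsilon_T\Big).$$
The claim follows from the definition of $\Phi$. $\blacksquare$

***Remark 1.*** The same tools give (1), with $\zeta$ halved, for the unmodified Heaviside update on a fixed dataset. In (1), $\zeta=\frac8\delta\max_i\sum_jQ(\langle v,f_j-f_i\rangle)$ for a comparator $v$, where $Q$ is the integral from $-\infty$ of the piecewise step of width $\delta$. Convexity gives $Q(x)\ge\frac\delta4(1+2x/\delta)_+$. Take $w=2v/\delta$ and choose $b$ so that $\min_{i\in\mathcal P}u_i=1$. Then $\xi_i=0$ on positives and $\sum_j\xi_j\le\zeta/2$. Proposition 1(1) gives $D_j\le\ln(1+P)$, and also $D_j\le\sum_{i\in\mathcal P}1/r_i\le P(1-\mathcal L)$. Substituting these two bounds in (6) and using (5) gives the two terms.

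### A2.2. Proposition 4

Fix a positive $i$. Put $a_i=1$ and $a_k=h_{ik}$ for $k\ne i$. Before interpolation, its smoothed precision is $x=\sum_{\mathcal P}a_k/\sum_ka_k$.

Let $a'_k=1$ if $s_k\ge s_i$, and $a'_k=a_k$ otherwise. Since $H(0)\ge1/2$, we have $a\le a'\le2a$, and therefore
$$\frac{\sum_{\mathcal P}a'_k}{\sum_ka'_k}\ge\frac{\sum_{\mathcal P}a_k}{\sum_{\mathcal P}a_k+2\sum_{\mathcal N}a_k}=\frac{x}{2-x}.$$
The vector $a'$ is a non-negative combination of indicators of sets $\{k:s_k\ge\tau\}$ with $\tau\le s_i$. So the left side is at most the unsmoothed interpolated precision of $i$.

That precision is non-decreasing in $s_i$. The bound therefore persists when $x$ is replaced by the smoothed precision of a lower positive, as interpolation does. Averaging over $i$ and using the convexity of $x/(2-x)$ completes the proof. $\blacksquare$

## A3. Proof of Tightness

Consider the list of $k$ negatives followed by $P$ positives, without ties. Under the plain Heaviside update, $U_i=k/(k+i)$, and every negative has force $D=\sum_{i=1}^P1/(k+i)$. Let $E=(\sum_iU_i^2+kD^2)/P$. If $k,P\to\infty$ with $P/k\to e^z-1$, Riemann sums give
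$$D\to z,\qquad\mathcal L=kD/P\to\lambda(z),\qquad E\to e^{-z}+z\lambda(z)=\psi(\lambda(z)).$$
Since $\Phi$ and $B$ are continuous, it suffices to attain the stated slack and loss in the limit.

**Part (1).** Choose $z$ with $\lambda(z)=\Phi(\ell)$. Set $c=\mathcal L/E$, and put $u_i=1-cU_i$ on positives and $u_j=cD$ on negatives. Let $v$ be strictly decreasing along the list, and put $\gamma=\frac1P\sum L_{ij}(v_j-v_i)>0$. Define two batches $\mathcal B^\pm$ with features $(u,\pm v)$.

At $\theta=(0,\pm\alpha\gamma/2)$, the batch $\mathcal B^\pm$ is ranked in list order, and
$$\Delta=(\mathcal L-cE,\ \mp\gamma)=(0,\mp\gamma).$$
So the update replaces $\theta$ by $-\theta$.

Start with a batch consisting of one positive at $(0,\gamma)$ and one negative at the origin. It moves $\theta$ from 0 to $(0,\alpha\gamma/2)$. Then alternate $\mathcal B^+$ and $\mathcal B^-$. Every later step has loss $\mathcal L\to\Phi(\ell)$, while $w=(1,0)$ has slack at most $c^2E=\mathcal L^2/E\to\ell$.

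**Part (2).** Take $z=\ln(1/\ell)$. Place the list in decreasing order at distinct points arbitrarily close to 1, and add $N$ negatives at 0. With $b=0$, the comparator $w=P/(P+k)$ shows that the slack is at most $k/(P+k)+o(1)\to\ell$.

Every $\theta>0$ gives $1-\mathrm{AP}=\mathcal L\to\lambda(z)=B(\ell)$. Every $\theta\le0$ gives $\mathrm{AP}\le P/(P+N)$, which is negligible for large $N$.

**Part (3).** Let $z$ correspond to $\ell$ in (3), so that $\Phi(\ell)=B(e^{-z})$. Then
$$\frac{e^{-z}}{\ell}=1-e^{-z}+\frac{(1-e^{-z})^2}{z^2}=1+\sum_{m\ge1}\frac{2}{(2m+1)(2m+2)}\cdot\frac{e^{-z}z^{2m}}{(2m)!}.$$
The factors $e^{-z}z^{2m}/(2m)!$ sum to at most $1/2$, and the first is at most $2e^{-2}$. Their coefficients are $1/6$ for $m=1$ and at most $1/15$ afterwards. Hence
$$1\le e^{-z}/\ell\le1+\tfrac1{30}+\tfrac1{10}\cdot2e^{-2}<1.07 .$$
Since $B(x)$ is increasing and $B(x)/x$ is decreasing, $B(\ell)\le B(e^{-z})\le1.07B(\ell)$. $\blacksquare$

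## A4. Proof for Noisy Labels

For a function $u$ of the features, write $u_i=u(f_i)$ and
$$\Gamma(u)=\frac1P\sum_{i\in\mathcal P,\,j\in\mathcal N}L_{ij}(u_i-u_j),$$
with $\Gamma=0$ if $P=0$. Then $|\Gamma(u)|\le2\max_i|u_i|$, so $\mathbb E|\Gamma(u)|\le2n\|u\|_{L^1}$. By (5) and richness, for fixed $n$ and every bounded $u$,
$$\mathbb E\,\overline{\Gamma(u)}\to0\qquad(T\to\infty).\tag{7}$$

Since $\mathbb E|P/(n\pi)-1|\le(n\pi)^{-1/2}$, every batch statistic $X$ bounded by a constant satisfies
$$\mathbb EX=\mathbb E[PX]/(n\pi)+O(n^{-1/2}),\tag{8}$$
uniformly in $t$.

Extend $L_{ij}=h_{ij}/r_i$ to all pairs $i\ne j$. These numbers do not depend on the current labels, and $\sum_{j\ne i}L_{ij}\le1$.

**Part (1).** Fix $\beta\in(0,1)$ and let $u=-\ln(1-\beta\eta)$. Then
$$1+u_j-u_i\le e^{u_j-u_i}=\frac{1-\beta\eta_i}{1-\beta\eta_j}.$$
Conditioning on the past and on the current features gives
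$$\mathbb E[P(\mathcal L-\Gamma(u))]=\mathbb E\sum_{i\ne j}\eta_i(1-\eta_j)L_{ij}(1+u_j-u_i)\le\mathbb E\sum_i\eta_i(1-\beta\eta_i)=n\pi(1-\beta q).$$
By (7) and (8), $\liminf_nA_n^-\ge\beta q$. Now let $\beta\to1$.

**Part (2).** The anchor in position $k$ has $r_i\ge(k+1)/2$, so $\sum_i1/r_i=O(\ln n)$. With $V=\mathbb E\sum_{i\ne j}\eta_i\eta_jL_{ij}$,
$$\mathbb E[P(1-\mathcal L)]=\mathbb E\sum_iy_i\Big(\frac1{r_i}+\sum_{j\ne i}y_jL_{ij}\Big)=V+O(\ln n).\tag{9}$$
On the other hand,
$$\mathbb E[P\,\Gamma(\eta)]=\mathbb E\sum_{i\ne j}\eta_i(1-\eta_j)L_{ij}(\eta_i-\eta_j)\le n\pi q-(1-\bar\eta)V .$$
Averaging over $t$ and applying (7)–(9) proves the claim.

**Part (3).** With the Heaviside step, (9) holds for any rule that scores a batch from its features. Let $M_{ij}=\mathbf 1_{s_j\ge s_i}/r_i$, including the diagonal. Then
$$(MM^\top)_{ik}=1/\max(r_i,r_k)\le M_{ik}+M_{ki}.$$
Write $\boldsymbol\eta=(\eta_i)$ and $x=\boldsymbol\eta^\top M\boldsymbol\eta$. We obtain
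$$x\le\|\boldsymbol\eta\|\,\|M^\top\boldsymbol\eta\|\le\|\boldsymbol\eta\|\sqrt{2x},$$
so $x\le2\|\boldsymbol\eta\|^2$. Thus $V\le2n\pi q$, and (8) and (9) give the claim.

**Sharpness.** Take $K$ equally likely types with one-hot features, and let type $k$ have $\eta=\bar\eta/\sqrt k$. Put $S_k=\sum_{l\le k}l^{-1/2}\ge2\sqrt k-2$. Then $q=(\bar\eta/S_K)\sum_{k\le K}1/k$.

By the law of large numbers, the expected AP of scoring by $\eta$ tends to
$$\sum_{k\le K}\frac{k^{-1/2}}{S_K}\cdot\frac{\bar\eta S_k}{k}\ \ge\ \frac{\bar\eta}{S_K}\sum_{k\le K}\Big(\frac2k-\frac2{k^{3/2}}\Big)=\big(2-O(1/\ln K)\big)\,q .$$
Choose $K$ large and $\bar\eta$ small, and apply part (2). $\blacksquare$

## A5. Examples of Other Losses Failing

In this appendix, $\theta_1,\theta_2$ denote the coordinates of $\theta\in\mathbb R^2$, and $e_1,e_2$ are the standard basis vectors.

### A5.1. Proposition 6

Rescaling $\omega$ only changes the learning rate. In part (1), dividing $\omega$ by $a'$ gives the update (2) with $c_i\in[a/a',1]$. So $1-\mathrm{AP}\le(a'/a)\mathcal L$, and Proposition 2 applies.

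For part (2), on any fixed dataset we can rescale $\omega$ so that all $c_i\le1$. Hence $\overline\Delta\to0$ by (5). Fix $P\ge\max(2,4/\epsilon)$.

**Case $\sup_rr\omega(r)=\infty$.** Place $P-1$ positives at $e_1$ and one at $e_2$. Place $m$ negatives at $e_1+e_2$ and $N$ at the origin. The comparator $(1,-1)$ has slack at most $4/P$.

In $P\langle\Delta,(1,1)\rangle$, the negatives at $e_1+e_2$ contribute at least $-Pm\,\omega(1)$. Those at the origin contribute a non-negative amount, which is at least $N\omega(N+m+P)$ whenever $\min(\theta_1,\theta_2)\le0$. The limiting fraction of such steps is therefore at most
$$\frac{Pm\,\omega(1)}{N\omega(N+m+P)}.$$
At all other steps, the $m$ negatives outrank every positive, so $\mathrm{AP}\le P/(P+m)$. Choose $m$ and then $N$ to make both quantities at most $\epsilon/2$.

**Case $\inf_rr\omega(r)=0$.** On the real line, place $P$ positives at 1, one negative at 2 and $N$ negatives at 0. The comparator $w=1$ has slack at most $4/P$.

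If $\theta>0$, then $\Delta=-\omega(P+1)$. If $\theta\le0$, then $\Delta\le N\omega(N)$ and $\mathrm{AP}\le P/(P+N)$. The limiting fraction of steps with $\theta>0$ is thus at most $N\omega(N)/\omega(P+1)$. Since $\omega$ is positive, $N\omega(N)\to0$ along some sequence $N\to\infty$, which gives the claim. $\blacksquare$

### A5.2. Proposition 7

Let $a=\sup\phi'_+$ and $c=\inf_{s\ge0}\min(\phi'_+(s),\phi'_-(s))>0$. Fix an integer $C>a/(2c)$, and put $p_1=3$, $p_2=1$. For $k=1,2$, place $p_k$ positives at $e_k$ and $Cp_k$ negatives at $2e_k$. Add $m\ge4/\epsilon$ negatives at $e_1+e_2$ and $N$ at the origin.

For $\tau\in[0,1]$, the comparator $(\tau,-\tau)$ has slack at most
$$\tfrac14\big[3(1-\tau)^2+(1+\tau)^2+12C\tau^2\big].$$
The minimum of this expression is $1-\rho$ with $\rho=1/(4+12C)$, independently of $m$ and $N$.

On a sublevel set of the loss, the scores at $0,2e_1,2e_2$ are bounded above and those at $e_1,e_2$ are bounded below. So the sublevel set is bounded, and minimizers exist.

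At a stationary point, the equation for $b$ gives $N\phi'_-(b)\le4a$. Hence $b\to-\infty$ as $N\to\infty$, uniformly over stationary points. The equation for $\theta_k$ is
$$p_k\,\phi'_+(-b-\theta_k)=2Cp_k\,\phi'_-(b+2\theta_k)+m\,\phi'_-(b+\theta_1+\theta_2).\tag{10}$$
It implies $\phi'_-(b+2\theta_k)\le a/(2C)<c$, so $\theta_k<-b/2$ for both $k$.

Suppose that $\theta_k\le0$ for some $k$. Once $b<0$, the left side of (10) is at least $c$. Both arguments on the right are at most $b/2$, so the right side tends to 0 as $N\to\infty$. This is a contradiction for large $N$.

Therefore $\theta_1,\theta_2>0$ at every stationary point. The $m$ negatives at $e_1+e_2$ then outrank all four positives, and $\mathrm{AP}\le4/(4+m)\le\epsilon$. $\blacksquare$
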